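# Conditional Independence in Latent Conjunctive Bayesian Networks: What an Attribute Hierarchy Encodes and When It Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent conjunctive Bayesian networks (LCBNs) give a hierarchy of prerequisite skills a conditional independence interpretation. Because they forbid some skill patterns, the usual completeness theory of Bayesian networks does not say which independences they encode. We introduce *fence separation* and prove that, for almost all parameter values, it gives exactly the conditional independences among attributes and item responses. Our main theorem determines when "almost all" can be replaced by "all". For the attributes, this happens if and only if the hierarchy satisfies a nesting condition on triples. For the responses, it happens under every hierarchy and every Q-matrix. We also show that d-separation is complete exactly when the arrows alternate around every cycle of the hierarchy. Finally, we characterize Markov equivalence of hierarchies, which is strictly finer than for ordinary Bayesian networks.

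## 1 Introduction

Diagnostic tests are used to find out which skills a student has acquired. Cognitive diagnostic models represent these skills by binary latent attributes, and an attribute hierarchy records which skills must precede others (Leighton et al., 2004; Templin and Bradshaw, 2014). Lee and Gu (2023) placed the conjunctive Bayesian network of Beerenwinkel et al. (2007) on the attributes. The resulting LCBN has one parameter per attribute, and its graph can be read probabilistically.

This raises a natural question: *which conditional independences does an LCBN have?* In an ordinary discrete Bayesian network, d-separation gives the full list for almost all parameters (Meek, 1995). The converse of d-separation, called faithfulness, is also assumed in recent work on learning graphs among discrete latent variables (Zhang et al., 2026). However, a hierarchy forces zeros into the conditional probability tables, so LCBNs lie in a null set about which Meek's theorem says nothing. A second question is whether special parameter values create further independences by cancellation. Such values matter because distributions near them have dependences that are hard to detect (Uhler et al., 2013).

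We answer the first question with a separation criterion stated in terms of the prerequisite order. For the second, we characterize the hierarchies in which cancellation among attributes is impossible, and show that it is always impossible among responses. We then determine when the criterion agrees with that of an ordinary Bayesian network, and when two hierarchies have the same independences. To our knowledge, these results are new even for fully observed conjunctive networks.

Section 2 presents the criterion and related work. Section 3 studies exceptional parameters, and Section 4 makes the comparison with ordinary Bayesian networks. Section 5 applies the results to published hierarchies, and Section 6 concludes. The Supplementary Material contains the proofs.

## 2 Fence Separation

### 2.1 The LCBN-based DINA model

Consider $K$ attributes, and write $k<\ell$ if $k$ is a direct or indirect prerequisite of $\ell$. The *Hasse diagram* $H$ has an arrow $k\to\ell$ when $k<\ell$ and no attribute lies strictly between them. We extend the order to the $J$ items by placing each item above the attributes that its row of the Q-matrix requires. Nothing lies above an item. Attributes and items are both called *nodes*, and ${\downarrow}v$ is the set of attributes $k\le v$.

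Let $U_1,\dots,U_K$ be independent with $U_k\sim\mathrm{Bernoulli}(t_k)$. Put $U_S=\prod_{k\in S}U_k$ and $\xi_v=U_{{\downarrow}v}$. The LCBN with DINA responses (Junker and Sijtsma, 2001) is

$$
\alpha_k=\xi_k,\qquad \mathbb P(R_j=1\mid U)=g_j+(1-s_j-g_j)\,\xi_j,
$$

with responses independent given $U$. Thus a student who has all prerequisites of $k$ masters it with probability $t_k$, and any other student does not master it. We assume $0<t_k<1$ and $0<g_j<1-s_j<1$. Write $X_v$ for $\alpha_v$ or $R_v$, as appropriate.

A *collider* of a walk is an occurrence of a vertex $c$ in the form $a\to c\leftarrow b$. Two vertices are *d-connected* given $C$ if some walk between them has all its colliders in $C$ and all its other vertex occurrences outside $C$. Otherwise they are *d-separated*. Since the law of $\boldsymbol\alpha$ factorizes over $H$, d-separation in $H$ implies conditional independence.

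### 2.2 A complete separation criterion

**Definition 1.** Let $x,y\notin C$ be nodes. A *fence* from $x$ to $y$ given $C$ is a sequence

$$
x=z_0,\ u_0,\ z_1,\ u_1,\ \dots,\ u_r,\ z_{r+1}=y\qquad(r\ge0)
$$

with $z_1,\dots,z_r\in C$ and $u_i\in{\downarrow}z_i\cap{\downarrow}z_{i+1}$. The $z_h$ are its *peaks* and the $u_i$ its *valleys*. The fence is *blocked* if

$$
u_i\le c<z_h\quad\text{for some } c\in C \text{ and some } i,h,
$$

and *open* otherwise. The set $C$ *separates* $A$ and $B$ if no open fence runs from $A$ to $B$.

The valley and the peak in the blocking condition need not be neighbors in the fence.

**Example 1.** Consider the arrows $1\to2\to4$, $1\to3$, $5\to3$ and $5\to4$. Given $\{2,3\}$, the path $1\to3\leftarrow5\to4$ is d-connecting. Yet every fence from 1 to 4 is blocked, because $1\le2<4$. Indeed, $\alpha_2=1$ forces $\alpha_1=1$, and $\alpha_2=0$ forces $\alpha_4=0$. Attribute 2 closes a path on which it does not lie.

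**Theorem 1.** *Let $A,B,C$ be disjoint sets of nodes. If $C$ separates $A$ and $B$, then $X_A\perp\!\!\!\perp X_B\mid X_C$ for all parameter values. Otherwise this independence holds only on a parameter set of Lebesgue measure zero.*

### 2.3 Comparison with existing results

Beerenwinkel et al. (2007) found the polynomial invariants of conjunctive networks, but did not classify their conditional independences. The screening mechanism in Example 1, where each value of one variable makes one side constant, is used for trees by Labouriau (2026).

Our proofs treat one value of $X_C$ at a time, following the idea of context-specific independence (Boutilier et al., 1996). For general labeled graphs, finding the implied independences is coNP-hard (Corander et al., 2019).

The closest theory is that of max-linear networks (Améndola et al., 2022). Their Example 1.1 already shows that conditioning on one branch of a diamond can close the other. Their innovations have no atoms, and their connecting paths have at most one collider. With the Bernoulli innovations of an LCBN, fences of any length carry dependence, and blocking involves the whole fence.

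Faithfulness results usually concern typical parameters (Meek, 1995; Boeken et al., 2024). The nearest result for all parameters that we know is that of Becker et al. (2000), for strictly positive binary distributions on undirected trees. The next section allows structural zeros and cycles.

## 3 Exactness at Every Parameter Value

Call $\boldsymbol t\in(0,1)^K$ *exceptional* if some conditional independence among the attributes holds at $\boldsymbol t$ without the corresponding separation.

**Example 2.** In the diamond $1\to2\to4$, $1\to3\to4$, attribute 4 does not separate 2 and 3. Their common prerequisite associates them positively. Failure on attribute 4 makes them competing explanations, which associates them negatively. Computing the $2\times2$ table shows that $\alpha_2\perp\!\!\!\perp\alpha_3\mid\alpha_4$ exactly when

$$
(1-t_1)(1-t_4)=t_1t_4(1-t_2)(1-t_3).
$$

Hence $\boldsymbol t=(2/3,1/2,1/2,2/3)$ is exceptional.

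One might expect such cancellation whenever two fences transmit associations of opposite signs. In fact, everything is decided by triples of attributes.

**Definition 2.** A hierarchy is *nested* if, for all attributes $x,y,z$ with ${\downarrow}x\cap{\downarrow}y\neq\varnothing$, one of the sets ${\downarrow}x\cap{\downarrow}z$ and ${\downarrow}y\cap{\downarrow}z$ contains the other.

In the terminology of Fagin (1983), the sets ${\downarrow}k$ have no $\gamma$-cycle of length three. Longer cycles are allowed.

**Theorem 2.** *A hierarchy has no exceptional parameter if and only if it is nested. If it is not nested, then at some parameter an extra independence holds between two attributes given at most three others.*

Every hierarchy whose Hasse diagram is an undirected forest is nested. To see this, note that ${\downarrow}z$ is a tree directed toward $z$. A nonempty intersection ${\downarrow}x\cap{\downarrow}z$ is connected and closed downward, so it equals some ${\downarrow}w$. Three pairwise intersecting subtrees share a vertex, and two intersecting sets of the form ${\downarrow}w$ inside ${\downarrow}z$ are comparable.

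**Example 3.** Arrange $n\ge3$ basic skills in a circle, and let each neighboring pair be the prerequisites of one advanced skill. This *crown* is nested exactly when $n\ge4$. For odd $n$, the two routes around the circle transmit associations of opposite signs. Nevertheless, only $n=3$ admits an exceptional parameter.

When we condition on responses, the hierarchy needs no restriction.

**Theorem 3.** *For any hierarchy, any Q-matrix and any parameter value, let $A,B,C$ be disjoint sets of nodes with $C$ consisting of items. Then $X_A\perp\!\!\!\perp X_B\mid X_C$ if and only if $C$ separates $A$ and $B$.*

Items never block a fence. So two responses are dependent given $R_C$ exactly when they are joined through $C$ by a sequence of items in which neighbors share a required attribute or a prerequisite of one.

## 4 Relation to Ordinary Bayesian Networks

Cycles of $H$ are understood without regard to direction. A cycle is *alternating* if it has no two consecutive arrows $a\to c\to b$. A distribution is *faithful* to a directed acyclic graph if its conditional independences are exactly the d-separations among its variables.

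**Theorem 4.** *The following are equivalent.*

1. *Every cycle of $H$ is alternating.*
2. *Among the attributes, fence separation coincides with d-separation in $H$.*
3. *For some $\boldsymbol t$, the law of $\boldsymbol\alpha$ is faithful to some directed acyclic graph, possibly with additional hidden vertices.*

A single non-alternating cycle therefore rules out faithfulness for every parameter and every graph. Together, Theorems 2 and 4 show that all parameters are faithful to $H$ if and only if the hierarchy is nested and all its cycles alternate.

Two ordinary Bayesian networks have the same independences if and only if they have the same undirected edges and unshielded colliders (Verma and Pearl, 1990). The same rule holds for generic max-linear networks (Améndola et al., 2021). Hierarchies need one more condition.

**Theorem 5.** *Two hierarchies on the same attributes have the same separations if and only if their Hasse diagrams have*

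1. *the same undirected edges,*
2. *the same colliders $a\to c\leftarrow b$, and*
3. *the same direction on every edge that lies on a cycle.*

For instance, reversing $1\to2$ in Example 1 preserves the first two conditions but destroys the separation found there. If every edge lies on a cycle, the separations determine the hierarchy.

The global nature of blocking has a computational cost.

**Proposition 1.** *Deciding whether a set of attributes separates two given attributes is coNP-complete, even if no chain in the hierarchy has more than three attributes.*

By contrast, the graph conditions in Theorems 2, 4 and 5 can be checked in polynomial time.

## 5 Application to Hierarchies from Educational Assessment

The table classifies the principal hierarchies in Lee and Gu (2023), including those estimated from the TIMSS 2011 mathematics data.

| Hierarchy | d-separation complete | Exceptional parameters |
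|---|---|---|
| Linear, divergent tree, convergent tree | Yes | None |
| Two layers, fully connected | Yes | None |
| Three layers, fully connected | No | Exist |
| Diamond with eight attributes | No | Exist |
| TIMSS, nine attributes | No | Exist |
| TIMSS, five merged attributes | Yes | None |

The nine-attribute hierarchy contains $\mathrm{DK}\to\mathrm{DR}\to\mathrm{NR}$, $\mathrm{DK}\to\mathrm{DA}\to\mathrm{NR}$ and $\mathrm{NK}\to\mathrm{NA}\to\mathrm{NR}$. Here D and N stand for Data and Numbers, and K, A, R for Knowing, Applying and Reasoning. Theorem 1 gives

$$
\alpha_{\mathrm{DK}}\perp\!\!\!\perp(\alpha_{\mathrm{NK}},\alpha_{\mathrm{NA}})\mid\alpha_{\mathrm{DA}},\alpha_{\mathrm{NR}}.
$$

Every fence between the two sides has valley DK and peak NR, so DA blocks it. A reading by d-separation misses this prediction of the fitted model, because $\mathrm{DK}\to\mathrm{DR}\to\mathrm{NR}\leftarrow\mathrm{NA}$ is d-connecting.

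## 6 Discussion

An LCBN can encode more independences than its diagram shows under d-separation. Fence separation lists them. For nested hierarchies the list for the attributes is exact at every parameter, and the list for the responses always is.

Some cases remain open. For statements that involve responses and also condition on attributes, we prove completeness only for almost all parameters. We have not treated measurement models with separate main effects, or the disjunctive and additive networks suggested by Lee and Gu (2023).

# Supplementary Material

## S.1 Contexts and the proof of Theorem 1

A *context* is a value of $X_C$ with positive probability. Let $C_1$ and $C_0$ be the attributes of $C$ with values 1 and 0, and put

$$
F=\bigcup_{c\in C_1}{\downarrow}c,\qquad D_v={\downarrow}v\setminus F.
$$

An assignment is a context exactly when $F\cap C_0=\varnothing$. A node is *live* if no member of $C_0$ lies strictly below it. The live members of $C\setminus C_1$ are *active*.

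Given the context, $U_k=1$ for $k\in F$. Moreover, $\xi_v=U_{D_v}$ for live $v$, and $\xi_v=0$ for all other $v$. Relative to their product law, the remaining $U_k$ have density proportional to

$$
\prod_{c\text{ active}}f_c(U_{D_c}).\tag{S.1}
$$

Here $f_c(\xi)=1-\xi$ for an attribute, and $f_c$ is the likelihood of the response for an item. An active attribute $c$ belongs to $D_c$ and to no $D_v$ of another live node. We call $U_c$ its *private variable*.

Nodes $a,b$ *overlap* if $D_a\cap D_b\neq\varnothing$. Live nodes $x,y\notin C$ are *linked* if they are joined by a path of consecutively overlapping nodes whose interior nodes are active.

**Lemma S.1.** *(i) In a context where no node of $A$ is linked to a node of $B$, $X_A$ and $X_B$ are independent. (ii) Two nodes are linked in some context if and only if an open fence joins them.*

*Proof.* (i) Form the overlap graph on the active nodes and the live nodes of $A\cup B$. No component meets both $A$ and $B$. Different components involve disjoint sets of variables, and (S.1) factorizes over them. Response noise is independent across items, so the claim follows.

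(ii) Given a linking path, choose $u_i\in D_{z_i}\cap D_{z_{i+1}}$. If $u_i\le c<z_h$ with $c\in C$, then $c\in C_1$ because $z_h$ is live. This gives $u_i\in F$, a contradiction.

Conversely, given an open fence, let $C_1$ consist of the members of $C$ strictly below some peak. Give all other members the value 0. This is a context, and all peaks are live. No valley lies in $F$, since the fence is open. Hence the interior peaks are active and the peaks form a linking path. ∎

**Proof of Theorem 1.** Lemma S.1 proves the first assertion. For the second, take a context linking $x\in A$ to $y\in B$ in which all items have value 0. Let $\Delta$ be the determinant of the $2\times2$ table $\mathbb P(X_x=\cdot,X_y=\cdot,\text{context})$. It is a polynomial in the parameters and vanishes under the independence. It suffices to show that $\Delta\ne0$ at one point, which may lie on the boundary of the parameter space.

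Choose a shortest linking path and valleys $u_i\in D_{z_i}\cap D_{z_{i+1}}$. By minimality, $u_i$ lies below no peak other than $z_i$ and $z_{i+1}$. Set the parameters as follows:

- $t_{u_i}=1/2$ for each valley, $t_c=0$ for active attributes off the path, and all other $t_k=1$;
- $s_j=g_j=0$ for items on the path, and $s_j=g_j=1/2$ for all other items.

Then $X_x=U_{u_0}$ and $X_y=U_{u_r}$. Apart from independent coin flips, the context says that no two consecutive $U_{u_i}$ both equal 1. The table is thus a positive multiple of $M^r$, where

$$
M=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad\det M=-1 .
$$

Hence $\Delta\neq0$. ∎

## S.2 Proof of Theorem 2

### Necessity of nesting

Suppose that ${\downarrow}x\cap{\downarrow}y\ne\varnothing$ and that there are

$$
a\in({\downarrow}x\cap{\downarrow}z)\setminus{\downarrow}y,\qquad b\in({\downarrow}y\cap{\downarrow}z)\setminus{\downarrow}x .
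$$

Then $x,y$ are incomparable, $z\not\le x$ and $z\not\le y$. We exhibit a non-separated pair that is independent in all contexts but one. In that context, $\Delta$ will take both signs on $[0,1]^K$. By continuity it then vanishes somewhere in $(0,1)^K$, and that point is exceptional. Unspecified $t_k$ below equal 1.

*Case 1: ${\downarrow}x\cap{\downarrow}y\subseteq{\downarrow}z$.* Choose $u\in{\downarrow}x\cap{\downarrow}y$. The fence $x,u,y$ is open given $\{z\}$. In the context $\alpha_z=1$, the nodes $x,y$ are not linked. Consider the context $\alpha_z=0$.

- At $t_u=1/2$, $t_z=0$, we have $\alpha_x=\alpha_y=U_u$, so $\Delta>0$.
- At $t_a=t_b=1/2$, we have $(\alpha_x,\alpha_y,\alpha_z)=(U_a,U_b,U_aU_b)$, so $\Delta<0$.

*Case 2: some $u\in{\downarrow}x\cap{\downarrow}y$ is outside ${\downarrow}z$.* Now the members of $C=\{x,y,z\}$ are pairwise incomparable, and $a,b,u\notin C$. The fence $a,a,z,b,b$ is open given $C$. Every context other than $(0,0,0)$ forces $\alpha_a=1$ or $\alpha_b=1$. Consider the table of $(\alpha_a,\alpha_b)$ in the context $(0,0,0)$.

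- At $t_a=t_b=1/2$, $t_x=t_y=0$, it is proportional to $M$, so $\Delta<0$.
- At $t_a=t_b=t_u=1/2$, $t_z=0$, it is proportional to $M^2$, so $\Delta>0$.

### Sufficiency of nesting

Fix $\boldsymbol t$, and let an open fence join attributes $x,y$ given a set $C$ of attributes. Among the contexts that link them, choose one with $C_1$ maximal. We show that $\mathrm{Cov}(\alpha_x,\alpha_y)\neq0$ in this context, by reducing (S.1) to a binary Markov chain.

In this proof, "node" means $x$, $y$ or an active attribute. Paths and distances refer to the overlap graph on these nodes. A node $v$ *contains* a set if $D_v$ does. Nesting survives the removal of $F$:

> **(N)** If $a,b$ overlap, then for every $c$ one of $D_a\cap D_c$ and $D_b\cap D_c$ contains the other.

*Step 1: on any path $x=z_0,\dots,z_{r+1}=y$, every node contains one of the sets $D_{z_i}\cap D_{z_{i+1}}$.*

This is clear for nodes on the path. Any other node $c$ is minimal in $C_0$, so changing its value to 1 gives another context. The change keeps live nodes live and removes $D_c$ from every set. If $c$ contained none of the intersections, the path would still link $x$ and $y$, contrary to maximality.

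*Step 2: types.* Fix a shortest path and put $I_i=D_{z_i}\cap D_{z_{i+1}}$ for $0\le i\le r$. These sets are nonempty and pairwise disjoint.

Suppose that $v$ contains $I_i$ and meets $I_k$, with $k\ne i$. Then $k=i\pm1$, since otherwise $v$ gives a shortcut. Say $k=i+1$. As $v$ overlaps $z_{i+2}$, property (N) makes $D_v\cap D_{z_{i+1}}$ and $I_{i+1}$ comparable. The former includes $I_i$, so it is the larger. With Step 1, this proves the following for every shortest path.

> **(P)** Each node contains or is disjoint from each $I_k$. Its *type* $\tau(v)=\{k:I_k\subseteq D_v\}$ consists of one index or two consecutive indices.

In particular, $\tau(x)=\{0\}$ and $\tau(y)=\{r\}$. Applying (N) with $c=z_{i+1}$ also gives:

> **(T)** If $a,b$ overlap, $i\in\tau(a)$ and $i+1\in\tau(b)$, then one of them has type $\{i,i+1\}$.

*Step 3: bypasses.* Let $a,b$ overlap and have disjoint types, with $\tau(a)$ preceding $\tau(b)$. By (T), $\min\tau(b)-\max\tau(a)\ge2$. Since the path is shortest, $\max\tau(b)-\min\tau(a)\le2$. Thus

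$$
\tau(a)=\{k-1\},\qquad\tau(b)=\{k+1\}\tag{S.2}
$$

for some $k$. We call such an index $k$ *bypassed*.

If $k$ is bypassed, no node has type $\{k\}$. Indeed, replacing $z_k,z_{k+1}$ by $a,b$ gives another shortest path, whose $i$th intersection contains $I_i$ for $i\ne k$. By Step 1, a node of type $\{k\}$ would contain $D_a\cap D_b$. It would then overlap $a$, contradicting (T).

Consequently, no two consecutive indices are bypassed, and every type includes an index that is not bypassed. The indices $0$ and $r$ are never bypassed.

*Step 4: if $k$ is not bypassed, deleting $I_k$ from all sets disconnects $x$ from $y$.*

Suppose instead that some path from $x$ to $y$ has all consecutive nodes overlapping outside $I_k$. Call a node *low* if all its indices are below $k$, and *high* if all are above $k$. All other nodes contain $I_k$. By (S.2), a low node cannot overlap a high one. The path therefore has a nonempty run $a,\dots,b$ of nodes containing $I_k$, where $a$ is $x$ or follows a low node, and $b$ is $y$ or precedes a high node.

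Among nodes containing $I_k$, overlapping outside $I_k$ is transitive by (N). Hence either $a=b$ or $D_a\cap D_b\supsetneq I_k$.

We next check that $\mathrm{dist}(x,a)\le k$. This is clear if $a=x$. Otherwise let $a_0$ be the low node before $a$. If their types meet, then $a$ contains $I_{k-1}$ and overlaps $z_{k-1}$. If not, (S.2) shows that $a_0$ has type $\{k-2\}$ and so overlaps $z_{k-2}$. Both cases give the bound. Symmetrically, $\mathrm{dist}(b,y)\le r-k$.

Since $\mathrm{dist}(x,y)=r+1$, the nodes $a,b$ are distinct and consecutive on a shortest path. Apply (P) to that path. Both $z_k$ and $z_{k+1}$ meet $D_a\cap D_b$, so both contain it. Then $D_a\cap D_b\subseteq I_k$, a contradiction.

*Step 5: a Markov chain.* List the indices that are not bypassed as $0=k_0<\dots<k_m=r$. Consecutive ones differ by 1 or 2. Put $V_h=U_{I_{k_h}}$, and say that a node *involves* $V_h$ if it contains $I_{k_h}$. Every node involves some $V_h$.

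Delete all the sets $I_{k_h}$ and group the nodes by the components of the remaining overlap graph. By Step 4:

- each group involves one $V_h$ or two consecutive ones;
- the groups of $x$ and $y$ are distinct, and involve only $V_0$ and only $V_m$, respectively.

Different groups use disjoint sets of remaining variables. Integrating these out of (S.1), and using (P), gives

$$
\mathbb P(V_0,\dots,V_m\mid\text{context})\propto\prod_{h=0}^m\phi_h(V_h)\prod_{h=0}^{m-1}\psi_h(V_h,V_{h+1}).
$$

All factors are positive, because the private variables can all be 0.

Given $V$, the variables $\alpha_x,\alpha_y$ are independent, with means $pV_0$ and $qV_m$ for constants $p,q>0$. Their covariance is therefore $pq\,\mathrm{Cov}(V_0,V_m)$. The table of $(V_0,V_m)$ is a product of positive diagonal matrices and the matrices $\psi_h$. It remains to show that $\det\psi_h\ne0$.

*Step 6: the determinants.* Consider the groups that involve both $V_h$ and $V_{h+1}$, and evaluate their factors $1-U_{D_c}$ at $V_h=V_{h+1}=1$. Let $L$, $L'$ and $W$ be the products over nodes involving only $V_h$, only $V_{h+1}$, and both. With expectations under the product law,

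$$
\psi_h=\begin{pmatrix}1&\mathbb EL'\\ \mathbb EL&\mathbb E[LL'W]\end{pmatrix}.
$$

Write $k=k_h$, and suppose first that $k_{h+1}=k+1$. By (T), $L$ and $L'$ use disjoint variables. The product $W$ includes the factor of $z_{k+1}$. Setting the private variables of $L$ and $L'$ to 0 and all other variables to 1 gives $LL'=1$ and $W=0$. Hence $\mathbb E[LL'W]<\mathbb EL\,\mathbb EL'$, and $\det\psi_h<0$.

Suppose next that $k_{h+1}=k+2$. Then $W=1$, and $L,L'$ are decreasing functions that include the factors of $z_{k+1}$ and $z_{k+2}$, respectively. Fix $w\in I_{k+1}$. Each function depends on $U_w$, as one sees by setting the private variables of its other factors to 0 and the rest to 1. Thus $\mathbb E[L\mid U_w]$ and $\mathbb E[L'\mid U_w]$ are strictly decreasing.

By Harris (1960), decreasing functions of independent variables have nonnegative covariance. Applying this conditionally on $U_w$ gives

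$$
\det\psi_h=\mathrm{Cov}(L,L')\ge\mathrm{Cov}\big(\mathbb E[L\mid U_w],\mathbb E[L'\mid U_w]\big)>0 .
$$

This completes the proof. ∎

## S.3 Proof of Theorem 3

By Theorem 1, we need only prove dependence when a fence joins $x\in A$ to $y\in B$. We use the duplicate-variable method of Ginibre (1970).

Condition on correct answers to all items in $C$. The density of $U$ is then proportional to

$$
W=\prod_{c\in C}(1+\gamma_c\xi_c),\qquad\gamma_c=(1-s_c-g_c)/g_c>0.
$$

Let primes refer to an independent copy $U'$. The conditional covariance of $X_x$ and $X_y$ is a positive multiple of

$$
\mathbb E\big[WW'(\xi_x-\xi_x')(\xi_y-\xi_y')\big].\tag{S.3}
$$

Condition on $U+U'$. On $S=\{k:U_k\neq U_k'\}$, the variables $\sigma_k=U_k-U'_k$ are independent fair signs. For each node $v$ there are two possibilities. Either $\xi_v=\xi_v'$ is a constant, or ${\downarrow}v\cap S$ is nonempty and $\xi_v,\xi'_v$ indicate that $\sigma$ is identically $+1$ or identically $-1$ on it.

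In the second case, let $\chi_v$ indicate that $\sigma$ is constant on ${\downarrow}v\cap S$. For any $k$ in this set,

$$
(1+\gamma\xi_v)(1+\gamma\xi'_v)=1+\gamma\chi_v,\qquad\xi_v-\xi_v'=\sigma_k\chi_v .
$$

The conditional version of (S.3) is thus a nonnegative combination of terms $\mathbb E[\sigma_k\sigma_\ell\prod_v\chi_v]$. Such a term is positive if its constraints force $\sigma_k=\sigma_\ell$, and zero otherwise.

With positive probability, $S$ contains all attributes. On that event, the term indexed by the peaks of the fence is positive. Hence (S.3) is positive. ∎

## S.4 Proofs of Theorems 4 and 5 and Proposition 1

All nodes in this section are attributes. We use four facts.

**(a)** d-separation in $H$ implies separation, by Theorem 1.

**(b)** If $a<c<b$ and $c\in C$, then $C$ separates $a$ and $b$, because the first valley satisfies $u_0\le c<b$.

**(c)** For every $\boldsymbol t$, two attributes are adjacent in $H$ if and only if no conditioning set makes them independent. Nonadjacent vertices can always be d-separated. If $x\to y$, the fence $x,x,y$ is open for every $C$. In a linking context, $\alpha_y\le\alpha_x$, so the covariance is $\mathbb P(\alpha_y=1)\mathbb P(\alpha_x=0)$. Both probabilities are positive, since the private variables can all be 0.

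**(d)** An open fence between distinct nodes with the fewest peaks repeats no peak and no valley. Removing the part between two repetitions would leave a shorter open fence.

**Proof of Theorem 4.** $1\Rightarrow2$. By (a), it suffices to turn a d-connecting walk into an open fence. Take its ends and colliders as peaks, and the lowest vertex between consecutive peaks as a valley. No valley is in $C$.

Suppose that $u_i<c<z_h$ with $c\in C$. In $H$ with $c$ deleted, the component of $u_i$ contains a parent of $c$, and that of $z_h$ contains a child. By condition 1, no component contains both a parent and a child. The walk can visit $c$ only as a collider, entering and leaving through parents. So it cannot pass from $u_i$ to $z_h$, a contradiction.

$2\Rightarrow3$ follows from Theorem 1.

$3\Rightarrow1$. By Richardson and Spirtes (2002), the d-separations among the observed vertices of a directed acyclic graph are the m-separations of a maximal ancestral graph $G$ on those vertices. We need two properties of $G$:

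- Two vertices are adjacent exactly when no set m-separates them.
- A path m-connects its ends given any set that contains its colliders and none of its other vertices.

By (c), $G$ and $H$ have the same undirected edges. Suppose a cycle of $H$ contains $a\to c\to b$. The rest of the cycle is a path from $a$ to $b$ avoiding $c$. Let $C$ consist of $c$ and the colliders of this path in $G$. Then $a,b$ are m-connected given $C$, but independent given $C$ by (b). This contradicts faithfulness. ∎

**Proof of Theorem 5.** Let the diagrams be $H$ and $H'$.

*Necessity of conditions 1 and 2.* The separations determine the edges, by (c) and Theorem 1. Consider a path $a,c,b$. Its ends are nonadjacent, since a Hasse diagram has no triangles. If $c$ is a collider, the fence $a,a,c,b,b$ is open for every $C\ni c$. If not, any set that d-separates $a,b$ contains $c$, and separates them by (a). So the separations determine the colliders.

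*The reversed edges.* Assume conditions 1 and 2. In either diagram, at most one reversed edge enters any vertex, since two would form a collider in only one diagram. The reversed edges therefore form vertex-disjoint paths $p_0\to\dots\to p_m$ in $H$. For the same reason, no unreversed edge points into a vertex of such a path.

*Necessity of condition 3.* Fix one such path, and suppose one of its edges lies on a cycle. Let $Z_i$ consist of $p_i$ and the vertices reached from it by directed paths of unreversed edges. Let $Z_*$ be the set of vertices in no $Z_i$. In both diagrams, every arrow starting in $Z_i$, other than an edge of the fixed path, ends in $Z_i$.

Suppose first that $z\in Z_i\cap Z_j$ with $i<j$. In $H$ we have $p_i<p_j<z$, so $\{p_j\}$ separates $p_i$ and $z$. In $H'$ the fence $p_i,p_i,z$ is open given $\{p_j\}$. The separations differ.

Suppose next that the $Z_i$ are disjoint. The only edges between them are then those of the path. So the cycle passes through $Z_*$ from some $z\in Z_i\setminus\{p_i\}$ to some $z'\in Z_j\setminus\{p_j\}$, with $i<j$. In the order of $H'$ this yields a sequence

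$$
z=w_0,\ u_0,\ w_1,\ \dots,\ u_n,\ w_{n+1}=z',\qquad u_h\le w_h,\ w_{h+1},
$$

with all inner terms in $Z_*$. Take $n$ minimal, so that each $u_h$ lies below no other $w_\ell$.

Let $C=\{p_j,w_0,\dots,w_n\}$. In $H$, this set separates $p_i$ and $z'$ by (b). In $H'$, the fence $p_i,p_i,w_0,u_0,\dots,w_{n+1}$ is open, for the following reasons:

- The vertex $p_j$ is not a valley and lies above none.
- No $w_h$ lies below $p_i$.
- Everything above $w_0$ lies in $Z_i$, so $w_0$ is below no other $w_\ell$.
- If $1\le h\le n$ and $w_h<w_\ell$, then both $u_{h-1}$ and $u_h$ lie below $w_\ell$, contrary to minimality.

Again the separations differ.

*Sufficiency.* Reverse the edges of each path in order, starting from $p_0$. Each step reverses an edge $x\to y$ that lies on no cycle, where $x$ has no parent and $y$ has no other parent. The result is again a Hasse diagram.

Deleting this edge splits the attributes into sides $P_x\ni x$ and $P_y\ni y$ with no edges between them. The only order relations across the sides are $x<v$ for $v\ge y$. We claim:

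- Two nodes on one side are joined by an open fence if and only if they are so joined within that side.
- Nodes $a\in P_x$ and $b\in P_y$ are joined by an open fence if and only if $x,y\notin C$, $a$ is joined to $x$ within $P_x$, and $y$ is joined to $b$ within $P_y$.

Here a node counts as joined to itself. This description is symmetric in $x$ and $y$, so it shows that the reversal preserves separation.

To prove the claim, take an open fence with the fewest peaks. Its peaks can change sides only at the valley $x$, and hence at most once by (d).

If its ends lie on one side, so do all its peaks. When that side is $P_y$, a valley $x$ can be raised to $y$, and the fence stays open. Conversely, a fence within one side can be blocked only from that side. This proves the first assertion.

If the fence changes sides, it does so at the valley $x$, with next peak $z'\ge y$. Openness gives $x\notin C$. If $y\in C$, openness forces $z'=y$. The next valley is then $y$, which lies strictly below the following peak and blocks the fence. So $y\notin C$, and cutting the fence at the crossing gives the two required fences.

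Conversely, join two such fences at the valley $x$, dropping the terminal peak $x$, the initial peak $y$ and the valley $y$. A new blocker would satisfy $x\le c<z$ for a peak $z\in P_y$. Since $c\neq x$, we would have $y\le c<z$, so $c$ would already block the second fence. ∎

**Proof of Proposition 1.** By (d), non-separation has a certificate of polynomial size. For hardness, we adapt the forbidden-pairs construction of Gabow et al. (1976).

Given a 3-CNF formula with $m$ clauses, create attributes $z_0,\dots,z_m$. For each literal occurrence $o$ in clause $i$, add $u_o,v_o,p_o$ with

$$
z_{i-1}>u_o<p_o>v_o<z_i.\tag{S.4}
$$

For each ordered pair $(o,o')$ of complementary occurrences, add $b_{oo'}$ with $u_o<b_{oo'}<p_{o'}$. Chains in the resulting order have at most three elements. Let $C$ consist of $z_1,\dots,z_{m-1}$, all $p_o$ and all $b_{oo'}$.

Choosing one occurrence from each clause gives a fence from $z_0$ to $z_m$ along (S.4). It is open exactly when no two chosen occurrences are complementary.

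Conversely, take an open fence with the fewest peaks. Each valley lies strictly below a peak and is not in $C$, so it is some $u_o$ or $v_o$. No $b_{oo'}$ is a peak, since both neighboring valleys would be $u_o$. A valley $u_o$ cannot be next to $p_{o'}$ for $o'\ne o$, since $b_{oo'}$ would block the fence. The fence is therefore a simple path along (S.4), and it chooses one occurrence from each clause.

Thus $C$ separates $z_0$ and $z_m$ if and only if the formula is unsatisfiable. ∎
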